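# Efficient Stochastic Algorithms for Almost Every Linear Perturbation of a Convex Problem: a functional approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a randomly truncated stochastic algorithm whose asymptotic efficiency does not rely on smoothness of the mean field. Consider minimising, over a closed convex set, the expectation of a convex loss on $\mathbb R^d$ with square integrable subgradients, minus a linear term $(y|\theta)$. The minimiser is differentiable in $y$ at almost every $y$ for which it exists. At every point of differentiability, the algorithm satisfies a functional Central Limit Theorem at rate $\sqrt n$ with covariance $H\Sigma H'$, where $H$ is that derivative and $\Sigma$ is the covariance of the subgradient at the minimiser. It uses one subgradient per sample and needs no growth condition. The result extends to a class of root-finding problems. In the Gaussian shift model this covariance is optimal, and differentiability is necessary for the underlying linear expansion to hold locally uniformly. By contrast, Ruppert–Polyak averaging with steps $\gamma/n^\alpha$, $1/2<\alpha<1$, can miss the rate $\sqrt n$ for almost every $y$.

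**Key words:** stochastic approximation, asymptotic efficiency, functional central limit theorem, nonsmooth convex optimisation, monotone operators, random truncations.

## 1 Introduction

Stochastic algorithms look for the root $\theta^\star$ of a function $u$ that can only be evaluated with noise. Their classical theory restricts both the growth of $u$ at infinity and its smoothness at the root. The random truncations of Chen and Zhu [2] remove the first restriction. This article deals with the second one.

Lelong [9] proved a functional Central Limit Theorem (CLT) for the truncated algorithm, assuming only that $u$ has a positive definite derivative $A$ at the root. He deduced that an average over a moving window of length $t$ has covariance $A^{-1}\Sigma A^{-1}/t+O(t^{-2})$ on the scale of the step size. The optimal matrix $A^{-1}\Sigma A^{-1}$ appears in this formula, but the rate is slower than $\sqrt n$. To reach that rate by averaging, one assumes that the remainder in the linearisation of $u$ is $O(\|\theta-\theta^\star\|^{1+\beta})$ and adapts the steps to $\beta$; see Polyak and Juditsky [16], and Chen [1] for the truncated case. Li [10] gave an example in which averaging fails without such an assumption. He also showed that the ROOT-SGD algorithm is efficient when the Hessian is merely continuous at the optimum, using two evaluations per sample and Lipschitz stochastic gradients.

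With kinks or constraints, $A$ need not exist. Duchi and Ruan [5] and Davis, Drusvyatskiy and Jiang [4] identified the optimal covariance as $H\Sigma H'$, where $H$ is the derivative of the solution with respect to a constant added to $u$. Their algorithms attain it when the problem is smooth along a smooth active manifold, under further nondegeneracy conditions. The results of [4] do not require convexity. Estimators that store the whole sample are studied in [7, 15].

For a convex problem, however, the matrix $H$ exists almost everywhere with no structural assumption, by a theorem of Mignot [11]. It is therefore natural to ask whether its existence alone is enough for a recursive algorithm to be efficient. We prove that it is, provided the subgradients are square integrable. One algorithm works for all such problems, without any information on how fast the difference quotients converge to $H$. We know of no earlier result of this kind. The same algorithm is efficient under the assumptions on $u$ made in [9], with a local moment condition on the noise.

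Several ingredients are borrowed. The estimator has the form used in adaptive stochastic approximation [8], with a derivative estimated by finite differences as in [19, 20]. The inner recursion is dual averaging [14]. Lemma 2 adapts Minty's parametrisation [12] and a known property of averages of points in a monotone graph [13]. Constraints are removed by a variant of a device from [3]. The new point is a quadratic feedback, applied coordinate by coordinate in the singular basis of the estimated derivative, together with the proof that it makes the problem linear on average.

Section 2 describes the algorithm and states the results. Section 3 proves the general theorems through a series of lemmas. Section 4 treats convex problems and optimality. The counterexample for averaging is in the Appendix.

## 2 CLT for a truncated procedure with quadratic feedback

Let
$$u(\theta)=\mathbb E\,U(\theta,Z),\qquad \theta\in\mathbb R^d,$$
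where $U$ is measurable with values in $\mathbb R^d$. We do not assume that $u$ is continuous. Every evaluation of $U$ uses a new independent copy of $Z$. A prime denotes transposition and $(\cdot|\cdot)$ is the Euclidean scalar product.

A *window* is specified by an anchor $z$, an orthonormal basis $(e_i)$, a level $v\in\mathbb R^d$ and a length $m$. Write $S^i=(S|e_i)$ and $\varphi(S)=\sum_i S^i|S^i|\,e_i$. Starting from $S_0=0$, the window computes
$$\theta_k=z-\frac{\varphi(S_k)}{\sqrt m},\qquad S_{k+1}=S_k+\frac{U(\theta_k,Z_{k+1})-v}{\sqrt m},\qquad 0\le k<m. \tag{1}$$
Its *average* is $m^{-1}\sum_{k<m}\theta_k$.

Choose a point $z_1$ and closed balls $(\mathcal K_\sigma)_{\sigma\ge0}$ centred at $z_1$ whose radii increase to infinity. Set $\sigma_1=0$ and $H_1=0$, and let $(b_i)$ be the canonical basis. Stage $j\ge1$ has two parts.

1. **Main window.** Run (1) with anchor $z_j$, level $0$ and length $2^j$. The basis is a measurably chosen orthonormal eigenbasis of $H_j'H_j$, ordered by decreasing eigenvalue. If a point falls outside $\mathcal K_{\sigma_j}$, stop without evaluating it and set $z_{j+1}=z_1$, $\sigma_{j+1}=\sigma_j+1$. This is a *truncation*. Otherwise $z_{j+1}$ is the average of the window and $\sigma_{j+1}=\sigma_j$.

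2. **Probes.** For each $i\le d$, run (1) with anchor $z_{j+1}$, the canonical basis, level $b_i/j$ and length $j^6$. If $p$ is the average, set $H_{j+1}b_i=j\,(p-z_{j+1})$. A probe that leaves the closed unit ball around its anchor is stopped, and its column is set to $0$.

Number all the evaluations in order. Let $X_n$ be the $n$-th evaluated point, $Y_n=U(X_n,Z_n)$ and $\delta M_n=Y_n-u(X_n)$. Let $j(n)$ be the stage of evaluation $n$, and let $\mathcal M_n$ be the set of indices $k\le n$ that belong to main windows. The estimator is
$$\hat\theta_n=\frac1{|\mathcal M_n|}\sum_{k\in\mathcal M_n}\big(X_k-H_{j(n)}Y_k\big). \tag{2}$$
It can be computed recursively, storing $O(d^2)$ numbers.

**Remark 1.** In direction $e_i$, recursion (1) has an effective step $2|S_k^i|/m$. Far from the root this step is large, which replaces the usual lower bound on the gain (Hypothesis 3 of [9]). Across a kink, $S^i_k$ is small most of the time, so the step is $o(1/m)$. This keeps oscillations across the kink from biasing the other coordinates. The algorithm never has to decide which directions cross a kink.

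### 2.1 Hypotheses

The first hypothesis says that the equation $u(\theta)=v$ has an approximate solution $s(v)$, in the sense of a change of sign.

**Hypothesis 1 (global hypothesis).** *There is a map $s$, defined on a neighbourhood of $0$, such that for every compact set $K$,*
$$(\theta-s(v)\,|\,u(\theta)-v)\ge-\varepsilon_K(v)\|v\|^2\qquad\text{for all }\theta\in K, \tag{3}$$
*where $0\le\varepsilon_K(v)<\infty$ and $\varepsilon_K(v)\to0$ as $v\to0$.*

We set $\theta^\star=s(0)$. For $v=0$, (3) reads $(\theta-\theta^\star|u(\theta))\ge0$.

**Hypothesis 2 (local hypothesis).** *The map $s$ is differentiable at $0$, with derivative $H$. If $\Pi$ is the orthogonal projector on $\ker H$, then as $\theta\to\theta^\star$,*
$$\|\Pi(\theta-\theta^\star)\|^2=o\big((\theta-\theta^\star|u(\theta))+\|\theta-\theta^\star\|^2\big). \tag{4}$$

Condition (4) is empty when $H$ is invertible. Section 4 shows that it is automatic for convex problems. The remaining hypotheses concern the noise.

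**Hypothesis 3.** *For every compact set $K$, the family $\{\|U(\theta,Z)\|^2;\ \theta\in K\}$ is uniformly integrable.*

**Hypothesis 4.** *The map $\theta\mapsto H\operatorname{Cov}(U(\theta,Z))H'$ is continuous at $\theta^\star$.*

We write $\Sigma=\operatorname{Cov}(U(\theta^\star,Z))$.

**Remark 2.** Suppose, as in [9], that $u$ is continuous, that $(\theta-\theta^\star|u(\theta))>0$ for $\theta\ne\theta^\star$, and that $u(\theta)=A(\theta-\theta^\star)+o(\|\theta-\theta^\star\|)$ with $A$ positive definite. Then Hypotheses 1 and 2 hold with $s(v)=\theta^\star+A^{-1}v$.

Indeed, take $\theta^\star=0$. On a compact set, $(\theta|u(\theta))\ge c\|\theta\|^2$ and $\|u(\theta)\|\le C\|\theta\|$. The left side of (3) can thus be negative only if $\|\theta\|=O(\|v\|)$. In that region $u(\theta)-v=A(\theta-s(v))+o(\|v\|)$, which gives (3).

### 2.2 Main results

#### 2.2.1 A functional CLT for Algorithm (2)

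**Theorem 1.** *Assume Hypotheses 1–3. Almost surely, there are finitely many truncations, $H_j\to H$, and both $X_n$ and $\hat\theta_n$ converge to $\theta^\star$. Moreover,*
$$\frac1{\sqrt N}\max_{n\le N}\Big\|\,n(\hat\theta_n-\theta^\star)+H\sum_{k=1}^n\delta M_k\Big\|\xrightarrow[N\to\infty]{\mathbb P}0. \tag{5}$$

**Theorem 2.** *Assume Hypotheses 1–4. For every $T>0$, the processes*
$$t\longmapsto N^{-1/2}\lfloor Nt\rfloor\,(\hat\theta_{\lfloor Nt\rfloor}-\theta^\star),$$
*taken to be $0$ for $t<1/N$, converge in law in the Skorokhod space $\mathbb D([0,T])$ to a Wiener process with covariance $H\Sigma H'$. In particular,*
$$\sqrt n\,(\hat\theta_n-\theta^\star)\Longrightarrow\mathcal N(0,H\Sigma H').$$

#### 2.2.2 A CLT for convex problems

Let $\mathcal C$ be a nonempty closed convex set, with projection $\pi$ and normal cone $N_{\mathcal C}$. We replace Hypotheses 1–4 by the following one.

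**Hypothesis 5.** *For every $z$, the map $U(\cdot,z)$ is monotone on $\mathbb R^d$. For every $\theta$, we have $\mathbb E\|U(\theta,Z)\|^2<\infty$ and $u(\theta)\in\partial f(\theta)+g(\theta)$, where $f:\mathbb R^d\to\mathbb R$ is convex and $g$ is monotone and locally Lipschitz.*

The main example is a square integrable subgradient $U(\theta,z)\in\partial F(\theta,z)$ of a convex loss. Then $f(\theta)=\mathbb E[F(\theta,Z)-F(0,Z)]$ and $g=0$. The term $g$ allows for variational inequalities.

Define the solution map
$$\mathcal S(y)=\{\theta;\ y\in\partial f(\theta)+g(\theta)+N_{\mathcal C}(\theta)\}.$$
When $g=0$, this is the set of minimisers of $f-(y|\cdot)$ on $\mathcal C$. We call $\mathcal S$ *differentiable at $y$*, with derivative $H$, if $\mathcal S(y)=\{\theta^\star\}$, if $\mathcal S(y+v)$ is nonempty for small $v$, and if
$$\sup_{\xi\in\mathcal S(y+v)}\|\xi-\theta^\star-Hv\|=o(\|v\|).$$

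Let $\mathbf n(\theta)=(\theta-\pi\theta)/\|\theta-\pi\theta\|$ outside $\mathcal C$, and $\mathbf n=0$ on $\mathcal C$. We run the algorithm with
$$\tilde U(\theta,z)=U(\pi\theta,z)-y+\big(1+\|U(\pi\theta,z)-y\|\big)\,\mathbf n(\theta). \tag{6}$$
Each evaluation of $\tilde U$ requires one evaluation of $U$, at a point of $\mathcal C$.

**Theorem 3.** *Assume Hypothesis 5. The map $\mathcal S$ is differentiable at Lebesgue almost every $y$ such that $\mathcal S(y)\neq\emptyset$. At every point of differentiability, the algorithm run with $\tilde U$ satisfies the conclusions of Theorems 1 and 2, with $\Sigma=\operatorname{Cov}(U(\theta^\star,Z))$. Moreover,*
$$\hat\theta_n=\theta^\star-\frac1n\sum_{k=1}^nH\big(U(\theta^\star,Z_k)-y\big)+o_{\mathbb P}(n^{-1/2}). \tag{7}$$

**Remark 3.** The boundary of $\mathcal C$ is arbitrary, and $u$ may be discontinuous on a dense set. The latter happens for the loss $\|\theta\|^2+|(a|\theta)-b|$ when $Z=(a,b)$ has a discrete law whose atoms are dense.

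#### 2.2.3 Optimality

Fix a measurable function $u$ and a map $s$ defined near $0$. Under $\mathbb P_v$, an evaluation at $\theta$ returns $u(\theta)-v+Z$, where $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is invertible. The vector $v$ is unknown, and the quantity to estimate is $s(v)$. Algorithms may be adaptive and randomised.

**Theorem 4.** *Suppose that an algorithm satisfies*
$$\hat\theta_n=s(v_n)-\frac1n\sum_{k=1}^nHZ_k+o_{\mathbb P_{v_n}}(n^{-1/2}) \tag{8}$$
*for the sequence $v_n=0$. Then it satisfies (8) for every sequence $v_n=O(n^{-1/2})$ if and only if $s$ is differentiable at $0$ with derivative $H$.*

*In that case, let $\ell\ge0$ be bounded, continuous, even and quasi-convex. The output $T_n$ of any algorithm after $n$ evaluations satisfies*
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|v\|\le c/\sqrt n}\mathbb E_v\,\ell\big(\sqrt n(T_n-s(v))\big)\ \ge\ \int\ell\ d\mathcal N(0,H\Sigma H'),$$
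*and equality holds for $T_n=\hat\theta_n$.*

Theorem 4 follows from the classical theory of Hájek and Le Cam. It applies to Algorithm (2) by Theorem 1 or Theorem 3. Our last statement shows that ordinary averaging does not have the property established in Theorem 3.

**Proposition 1.** *There is a $C^1$ function $u:\mathbb R\to\mathbb R$ with $1/2\le u'\le3/2$ for which the following holds for almost every $y$. Let $\gamma>0$, $1/2<\alpha<1$, $\gamma_n=\gamma/(n+1)^\alpha$, $\theta_0\in\mathbb R$ and*
$$\theta_{n+1}=\theta_n-\gamma_{n+1}(u(\theta_n)-y+Z_{n+1}),$$
*with standard Gaussian noise. Then the sequence $\sqrt n\,\big(\frac1n\sum_{i<n}\theta_i-u^{-1}(y)\big)$ is not tight.*

## 3 Proofs of Theorems 1 and 2

We assume Hypotheses 1–3 and take $\theta^\star=0$. By Hypothesis 3, $u$ and the second moment of $U$ are bounded on compact sets. In a window with level $v$, we write
$$x_k=\sqrt m\,(\theta_k-s(v))=x_0-\varphi(S_k),\qquad S_k=D_k+W_k,\qquad D_k=\frac1{\sqrt m}\sum_{l<k}(u(\theta_l)-v).$$
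Thus $W$ is the martingale part of $S$. We set $\Delta S_k=S_{k+1}-S_k$, and similarly for $D$ and $W$. Note that
$$(x_k|\Delta D_k)=(\theta_k-s(v)|u(\theta_k)-v).$$
This quantity is nonnegative in main windows.

### 3.1 Technical lemmas

**Lemma 1.** *We have $(Hv|v)\ge0$ for all $v$. Hence $I+H$ is invertible and $\ker H=\ker H'$. Moreover, $(I-\Pi)u(\theta)\to0$ as $\theta\to0$, and $(I-\Pi)u(0)=0$.*

**Lemma 2.** *Let $\theta_0,\dots,\theta_{m-1}$ lie in a compact set $K$, and put*
$$p=\frac1m\sum_k\theta_k,\qquad q=\frac1m\sum_ku(\theta_k),\qquad G=\frac1m\sum_k(\theta_k-p|u(\theta_k)).$$
*If $r>0$, $\|q\|\le r$ and $G\le r^2$, then*
$$\|p\|\le Cr,\qquad \|(I+H)^{-1}(p-Hq)\|^2\le G+o(r^2)\quad\text{as }r\to0.$$
*Both bounds are uniform over $m$ and over the points in $K$.*

**Lemma 3.** *Consider a window with level $v$ in the domain of $s$ and $\|v\|\le1$, conditionally on its past. Let $K$ be compact, and let $a\ge0$ satisfy $m(\theta-s(v)|u(\theta)-v)\ge-a$ on $K$. Let $\nu\le m$ be a stopping time such that $\theta_k\in K$ for $k<\nu$. Set $C_0=(12\sqrt d)^{1/2}$ and let*
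$$\lambda\ge C_0\big(1+\|x_0\|^{1/2}+a^{1/3}\big).$$
*Then, with probability at least $1-C_K/\lambda^2$,*
$$\max_{k\le\nu}\|S_k\|\le\lambda,\qquad\max_{k\le\nu}\|W_k\|\le\lambda,\qquad\sum_{k<\nu}(x_k|\Delta D_k)\le\lambda^3.$$
*On this event, $\|\theta_k-z\|\le\lambda^2/\sqrt m$ for $k\le\nu$. If also $\nu=m$, then, with the notation of Lemma 2,*
$$\|q-v\|\le2\lambda/\sqrt m,\qquad G\le5\lambda^3/m. \tag{9}$$

**Lemma 4.** *The almost sure assertions of Theorem 1 hold.*

For the main window of stage $j$, set $R_j=\|x_0\|$, $S_j^*=\max_k\|S_k\|$, $W_j^*=\max_k\|W_k\|$ and $\mathcal E_j=\sum_k(x_k|\Delta D_k)$.

**Lemma 5.** *There are events $\Omega_J$ with $\mathbb P(\Omega_J)\to1$, on which no truncation occurs from stage $J$ on, such that*
$$\sup_{j\ge J}\mathbb E\big[(R_j+S_j^*+W_j^*)\mathbf 1_{\Omega_J}\big]<\infty.$$
*The sequence $(\mathcal E_j)$ is tight. In the main window of stage $j$, as $j\to\infty$,*
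$$\Pi x_0\xrightarrow{\mathbb P}0,\qquad\frac1m\sum_{k<m}\|\Pi x_k\|^2\xrightarrow{\mathbb P}0. \tag{10}$$

The last lemma is the core of the proof. It replaces the Taylor expansion of $u$.

**Lemma 6.** *In the main window of stage $j$,*
$$\Xi_j:=\max_{l\le m}\Big\|\frac1m\sum_{k<l}x_k-HD_l\Big\|\xrightarrow[j\to\infty]{\mathbb P}0.$$

### 3.2 Proofs of the Lemmas

#### 3.2.1 Proof of Lemma 1

Apply (3) at the point $\theta=s(v)/2$, first with level $0$ and then with level $v$. This gives $(s(v)|u(\theta))\ge0$ and $(s(v)|v-u(\theta))\ge-o(\|v\|^2)$. Adding them gives $(Hv|v)\ge-o(\|v\|^2)$, so $(Hv|v)\ge0$ by homogeneity. In particular $I+H$ is injective.

If $Hv=0$ or $H'v=0$, then $v'(H+H')v=0$. Since $H+H'$ is positive semidefinite, $(H+H')v=0$. Hence the two kernels coincide.

Let $w$ be a cluster point of $u(\theta)$ along a sequence tending to $0$, possibly constant. By (3), $(s(v)|w-v)\le o(\|v\|^2)$. Therefore $(Hv|w)\le o(\|v\|)$, which means $H'w=0$. As $u$ is locally bounded, the last assertion follows. ∎

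#### 3.2.2 Proof of Lemma 2

Averaging (3) over the points gives
$$(p-s(v)|q-v)\ge-G-\varepsilon_K(v)\|v\|^2. \tag{11}$$

Since $K$ is bounded, it is enough to prove the first bound for small $r$ and $p\ne0$. Take $v=2rp/\|p\|$. Then $(p|v-q)\ge r\|p\|$, and (11) yields
$$r\|p\|\le r^2+4\varepsilon_K(v)r^2+3r\|s(v)\|\le Cr^2.$$

Next take $v=(I+H)^{-1}(p+q)$ and $w=(I+H)^{-1}(p-Hq)$. Both are $O(r)$, and $w=v-q=p-Hv$. The left side of (11) equals
$$-\|w\|^2+(s(v)-Hv|w)=-\|w\|^2+o(r^2).$$
This proves the second bound. ∎

#### 3.2.3 Proof of Lemma 3

Let $c_0=C_0^{-2}$ and $\Psi(S)=\frac13\sum_i|S^i|^3$. Then $\nabla\Psi=\varphi$, $\Psi(S)\ge4c_0\|S\|^3$ and $\|\varphi(S)\|\le\|S\|^2$. The choice of $\lambda$ ensures that $\|x_0\|\le c_0\lambda^2$ and $a<c_0\lambda^3$.

Let $T$ be the minimum of $\nu$ and the first index at which $\|S_k\|>\lambda$. Put
$$Q=\sum_{k<T}\|\Delta S_k\|^2,\qquad M=\sum_{k<T}(x_k|\Delta W_k).$$
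For $k<T$ we have $\|x_k\|\le2\lambda^2$. Hence $\mathbb EQ\le C$ and $\mathbb EM^2\le C\lambda^4$. By the inequalities of Markov and Doob, the event
$$Q\le c_0\lambda^2,\qquad|M|\le c_0\lambda^3,\qquad\max_{k\le\nu}\|W_k\|\le\lambda$$
has probability at least $1-C_K/\lambda^2$. We work on this event.

The number $L=\max(\lambda,\|S_T\|)$ bounds $\|S_k\|$ for all $k\le T$. Taylor's formula gives
$$\Psi(S_{k+1})-\Psi(S_k)\le(x_0-x_k|\Delta S_k)+L\|\Delta S_k\|^2.$$
Summing over $k<T$, we get
$$\Psi(S_T)+\sum_{k<T}(x_k|\Delta D_k)\le\|x_0\|L+|M|+LQ\le3c_0L^3.$$
If $\|S_T\|>\lambda$, the left side is at least $4c_0L^3-a>3c_0L^3$, a contradiction. So $T=\nu$ and $L=\lambda$, and the three bounds follow. The bound on $\theta_k-z$ comes from (1).

Suppose $\nu=m$, and let $\bar x$ be the mean of the $x_k$. Then
$$q-v=\frac{D_m}{\sqrt m},\qquad mG=\sum_k(x_k|\Delta D_k)-(\bar x|D_m).$$
Since $\|D_m\|\le2\lambda$ and $\|\bar x\|\le2\lambda^2$, we obtain (9). ∎

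#### 3.2.4 Proof of Lemma 4

**Main windows.** Fix an integer $\rho\ge1$, and let $K$ be the closed ball with centre $0$ and radius $\rho+2C_0^2(1+\rho)$. When $\|z_j\|\le\rho$, apply Lemma 3 with $a=0$ and $\lambda=C_0(m^{1/8}+\|x_0\|^{1/2})$, stopping at the exit from $K\cap\mathcal K_{\sigma_j}$. The exceptional probabilities are $O(2^{-j/4})$, which is summable. Outside the exceptional event,
$$\|\theta_k-z_j\|\le2C_0^2\,(m^{-1/4}+\|z_j\|)\qquad\text{for }k\le\nu, \tag{12}$$
so the window does not leave $K$. If it is not truncated, (9) and Lemma 2 give
$$\|z_{j+1}\|\le C_\rho\,2^{-j/8}. \tag{13}$$
By the Borel–Cantelli lemma, almost surely, for every $\rho$, these conclusions hold for all large $j$ such that $\|z_j\|\le\rho$.

Suppose that $\sigma_j\to\infty$, and take $\rho\ge\|z_1\|$. After a late enough truncation, $\|z_j\|\le\rho$ and $K\subset\mathcal K_{\sigma_j}$. By (12), (13) and induction, no further truncation occurs, a contradiction.

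Hence $(\sigma_j)$ is bounded, and so is $(z_j)$. Therefore (12) and (13) hold for all large $j$, and the points of the main windows tend to $0$. We also get $S_j^*=O(2^{j/4})$.

**Probes.** When $\|z_{j+1}\|\le1/j$, which holds for all large $j$, apply Lemma 3 with the ball of radius $2$, $m=j^6$ and $v=b_i/j$. We have $\|x_0\|\le Cj^2$, and by (3) we may take $a=o(j^4)$. We can thus choose a deterministic $\lambda\ge j$ with $\lambda=o(j^{4/3})$. The exceptional probabilities are again summable.

For large $j$, the probe therefore stays within $\lambda^2/j^3=o(1)$ of its anchor and is completed. By (9), $q=v+o(1/j)$ and $G\le o(1/j^2)$. Lemma 2 with $r=2/j$ gives $p=Hb_i/j+o(1/j)$. Together with (13), this proves $H_j\to H$. It also completes the proof that $X_n\to0$.

**The estimator.** We have $\|\sum_{k\in\mathcal M_n}Y_k\|=O(2^{3j(n)/4})$, while $|\mathcal M_n|\ge2^{j(n)-1}$ for large $n$. Hence $\hat\theta_n\to0$. ∎

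#### 3.2.5 Proof of Lemma 5

Fix $J$. For $j\ge J$, let $A_j$ be the event that $\|z_J\|\le1$ and that the main windows $J,\dots,j-1$ are completed inside the unit ball. Set $\Omega_J=\bigcap_jA_j$. By Lemma 4, $\mathbb P(\Omega_J)\to1$.

On $A_j$, apply Lemma 3 with the unit ball and $a=0$, and then Lemma 2. For every $\lambda\ge C_0(1+R_j^{1/2})$, the conditional probability that $A_{j+1}$ occurs and that one of the bounds
$$S_j^*\le\lambda,\qquad W_j^*\le\lambda,\qquad\mathcal E_j\le\lambda^3,\qquad R_{j+1}\le C\lambda^{3/2}$$
fails is at most $C/\lambda^2$. Integrating the last tail bound and using Jensen's inequality gives
$$\mathbb E[R_{j+1}\mathbf 1_{A_{j+1}}]\le C\big(1+\mathbb E[R_j\mathbf 1_{A_j}]^{3/4}\big).$$
Since $R_J\mathbf 1_{A_J}\le2^{J/2}$, these expectations are bounded. The other tail bounds then give the assertions on $S_j^*$, $W_j^*$ and $\mathcal E_j$.

In particular, $\max_k\|x_k\|\le R_j+(S_j^*)^2$ is tight. By (4) and Lemma 4,
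$$\frac1m\sum_k\|\Pi x_k\|^2=\sum_k\|\Pi\theta_k\|^2\le o(1)\Big(\mathcal E_j+\max_k\|x_k\|^2\Big)\xrightarrow{\mathbb P}0.$$
In the absence of a truncation, the vector $x_0$ of stage $j+1$ is $\sqrt2$ times the mean of the $x_k$ of stage $j$. This gives the first limit in (10). ∎

#### 3.2.6 Proof of Lemma 6

With probability tending to one, the window is completed inside the unit ball. When computing moments, we may therefore set all increments to zero after a truncation or an exit from that ball.

The sums $\sum\|\Delta S_k\|^2$ and $\sum\|\Delta W_k\|^2$ are then tight. Their largest terms tend to $0$ in probability, by Hypothesis 3. Consequently,
$$\sum_k\big(\|\Delta S_k\|^3+\|\Delta W_k\|^3\big)\xrightarrow{\mathbb P}0. \tag{14}$$
For adapted real variables $h_k$ and $\alpha,\beta>0$, a stopping argument gives Lenglart's inequalities
$$\begin{aligned}
\mathbb P\Big(\Big|\sum_kh_k\Delta W_k^i\Big|>\alpha\Big)&\le\frac{C\beta}{\alpha^2}+\mathbb P\Big(\frac1m\sum_kh_k^2>\beta\Big),\\
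\mathbb P\Big(\sum_k|h_k|\,\|\Delta S_k\|^2>\alpha\Big)&\le\frac{C\beta}{\alpha}+\mathbb P\Big(\frac1m\sum_k|h_k|>\beta\Big).
\end{aligned}\tag{15}$$

Let $d_0$ be the rank of $H$. Since $H_j'H_j\to H'H$, the basis of the window satisfies
$$\Pi e_i\to0\quad(i\le d_0),\qquad(I-\Pi)e_i\to0\quad(i>d_0). \tag{16}$$

Fix a negative power $\tau$ of $2$, and cut the window into $1/\tau$ consecutive blocks $B$ of equal length. Below, $o_{\mathbb P}(1)$ refers to $j\to\infty$ with $\tau$ fixed. We write $\zeta=O_{\mathbb P}(\tau^\beta)$ when
$$\lim_{c\to\infty}\ \sup_\tau\ \limsup_{j\to\infty}\ \mathbb P(|\zeta|>c\tau^\beta)=0.$$
For an interval $I$ of indices, put
$$x(I)=\frac1m\sum_{k\in I}x_k,\qquad D(I)=\sum_{k\in I}\Delta D_k,\qquad\mathcal E(I)=\sum_{k\in I}(x_k|\Delta D_k).$$
By Lemma 5, $x^*=\max_k\|x_k\|$ and $\max_I\|D(I)\|$ are tight. Finally, let $\bar x_B=x(B)/\tau$ and
$$G_B^i=\sum_{k\in B}(x_k^i-\bar x_B^i)\,\Delta D_k^i.$$
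We shall bound $\sum_BG_B^i$ from above for each $i$, and then apply Lemma 2 to each block.

**Step 1. The drift orthogonal to $\ker H$ oscillates little.** Apply (3) with $v=\eta/\sqrt m$ and sum over an interval $I\subset B$. Since $\sqrt m\,s(\eta/\sqrt m)=H\eta+o(1)$ and $\mathcal E(I)\le\mathcal E(B)$, we obtain
$$(H\eta|D(I))\le\mathcal E(B)+\tau\|\eta\|x^*+\tau\|H\|\|\eta\|^2+o_{\mathbb P}(1).$$
This is uniform in $I$ and in bounded $\eta$, so it also holds for random $\eta$ with tight norm. Take $\eta$ in the direction of $H'D(I)$, with norm $1+\sqrt{\mathcal E(B)/\tau}$. Then
$$\max_{I\subset B}\|H'D(I)\|\le C\Big(\sqrt{\tau\mathcal E(B)}+\tau(1+x^*)\Big)+o_{\mathbb P}(1).$$
By Lemma 1, $\|(I-\Pi)w\|\le C\|H'w\|$ for all $w$. In view of (16), the same bound therefore holds for
$$\omega_B=\max_{I\subset B}\Big(\|HD(I)\|+\sum_{i\le d_0}|D^i(I)|\Big).$$
As $\sum_B\mathcal E(B)=\mathcal E_j$, we conclude that
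$$\sum_B\omega_B^2=O_{\mathbb P}(\tau). \tag{17}$$

**Step 2. Coordinates $i\le d_0$.** Lemma 1 and (16) give
$$\sum_k(\Delta D_k^i)^2=\frac1m\sum_k(e_i|u(\theta_k))^2\xrightarrow{\mathbb P}0. \tag{18}$$
We now omit the superscript $i$ on $x$, $S$, $D$ and $W$. The function $\psi(t)=|t|^3/3$ satisfies $x_k=x_0-\psi'(S_k)$ and
$$\big|\psi(t+h)-\psi(t)-\psi'(t)h-|t|h^2\big|\le|h|^3/3. \tag{19}$$

On a block $B=[k_0,k_1)$, let $V_k=S_{k_0}+W_k-W_{k_0}$. Then $|S_k-V_k|\le\omega_B$ and $S_{k_1}-V_{k_1}=D(B)$. Sum (19) along $S$ and along $V$, subtract, and use (14). If $\overline{\psi'}_B$ denotes the mean of $\psi'(S_k)$ over $B$, the result is
$$\begin{aligned}
G_B^i={}&\Big[\overline{\psi'}_B\,D(B)-\psi(S_{k_1})+\psi(V_{k_1})\Big]+\sum_{k\in B}\big(\psi'(S_k)-\psi'(V_k)\big)\Delta W_k\\
&+\sum_{k\in B}\big(|S_k|(\Delta S_k)^2-|V_k|(\Delta W_k)^2\big)+o_{\mathbb P}(1).
\end{aligned}\tag{20}$$

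We sum the three terms of (20) over the blocks. On an interval containing all the $S_k$ and $V_k$, the Lipschitz constant of $\psi'$ is $O_{\mathbb P}(1)$.

- Let $\omega'_B=\max_{k_0\le k\le k_1}|W_k-W_{k_0}|$. By the mean value theorem, the bracket is bounded by $O_{\mathbb P}(1)\,\omega_B(\omega_B+\omega_B')$. Doob's inequality gives $\mathbb E\sum_B(\omega_B')^2\le C$. By (17) and the Cauchy–Schwarz inequality, the brackets sum to $O_{\mathbb P}(\sqrt\tau)$.

- The second terms form a martingale whose integrand is bounded by $O_{\mathbb P}(1)\max_B\omega_B$. By (15) and (17), their sum is $O_{\mathbb P}(\sqrt\tau)$.

- The sum of the third terms is bounded in absolute value by
$$S_j^*\sum_k|\Delta D_k|\,|\Delta S_k+\Delta W_k|+\max_B\omega_B\sum_k(\Delta W_k)^2.$$
This is $O_{\mathbb P}(\sqrt\tau)$ by (17), (18) and the Cauchy–Schwarz inequality.

Thus $\sum_BG_B^i=O_{\mathbb P}(\sqrt\tau)$ for $i\le d_0$.

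**Step 3. Coordinates $i>d_0$.** We again omit the superscript. By (10) and (16), $x_0$ and $m^{-1}\sum_kx_k^2$ tend to $0$ in probability. Since $S_k^2=|x_0-x_k|$, so does $m^{-1}\sum_k|S_k|$. Summing (19) over the whole window gives
$$\sum_kx_k\Delta D_k=x_0S_m-\psi(S_m)+\sum_k|S_k|(\Delta S_k)^2-\sum_kx_k\Delta W_k+o_{\mathbb P}(1).$$
On the right side, the first term tends to $0$ and the second is nonpositive. Both sums tend to $0$ by (15). This is where $\psi''(0)=0$ is used: with a linear feedback, the first sum would be of order one.

Each $\bar x_B$ also tends to $0$, and the number of blocks is fixed. Therefore
$$\sum_BG_B^i=\sum_kx_k\Delta D_k-\sum_B\bar x_BD(B)\le o_{\mathbb P}(1).$$

**Step 4. Conclusion.** For the points of a block $B$, the quantities of Lemma 2 are
$$p=\frac{x(B)}{\tau\sqrt m},\qquad q=\frac{D(B)}{\tau\sqrt m},\qquad G=\frac1{\tau m}\sum_iG_B^i.$$
For fixed $\tau$, we may take $r$ such that $r\sqrt m$ is tight. Hence
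$$\|(I+H)^{-1}(x(B)-HD(B))\|^2\le\tau\sum_iG_B^i+o_{\mathbb P}(1).$$
Sum over the $1/\tau$ blocks. Steps 2 and 3 and the Cauchy–Schwarz inequality give
$$\sum_B\|x(B)-HD(B)\|=O_{\mathbb P}(\tau^{1/4}).$$
An incomplete block contributes at most $\tau x^*+\max_B\omega_B=O_{\mathbb P}(\sqrt\tau)$. So $\Xi_j=O_{\mathbb P}(\tau^{1/4})$. Since $\Xi_j$ does not depend on $\tau$, it tends to $0$ in probability. ∎

### 3.3 End of the proofs

**Theorem 1.** By Lemma 4, only (5) remains to be proved. From (2),
$$|\mathcal M_n|\,\hat\theta_n+H\sum_{k\in\mathcal M_n}\delta M_k=\sum_{k\in\mathcal M_n}\big(X_k-Hu(X_k)\big)-(H_{j(n)}-H)\sum_{k\in\mathcal M_n}Y_k. \tag{21}$$
It suffices to work on $\Omega_J$, with $J$ fixed and $N\ge2^J$. There, $j(n)\le j_N:=\lfloor\log_2N\rfloor+1$ for $n\le N$. The stages before $J$ contribute to each sum a quantity bounded by a finite random variable, which is negligible.

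The rest of the first sum on the right of (21) is bounded by $\sum_{j=J}^{j_N}2^{j/2}\,\Xi_j$. We have
$$\Xi_j\le R_j+(S_j^*)^2+\|H\|(S_j^*+W_j^*),$$
so Lemma 5 gives $\sup_j\mathbb E[\Xi_j^{1/2}\mathbf 1_{\Omega_J}]<\infty$. By subadditivity of the square root, for every integer $L$,
$$\mathbb E\Big[\Big(N^{-1/2}\sum_{J\le j\le j_N-L}2^{j/2}\,\Xi_j\Big)^{1/2}\mathbf 1_{\Omega_J}\Big]\le C2^{-L/4}.$$
The last $L$ terms are $o_{\mathbb P}(\sqrt N)$ by Lemma 6. Hence the first sum is $o_{\mathbb P}(\sqrt N)$, uniformly in $n\le N$.

Likewise, the rest of the sum of the $Y_k$ is bounded by $\sum_{j=J}^{j_N}2^{j/2}S_j^*$, whose expectation on $\Omega_J$ is $O(\sqrt N)$. As $H_j\to H$ almost surely, the last term of (21) is also uniformly $o_{\mathbb P}(\sqrt N)$.

It remains to account for the probes, which use at most $d\,j_N^7$ of the first $N$ evaluations. The sequence $(\hat\theta_n)$ is almost surely bounded, so $|\mathcal M_n|$ may be replaced by $n$ in (21). The sum of $\|\delta M_k\|\mathbf 1_{\|X_k\|\le1}$ over the probes of the first $j_N$ stages has expectation $O(j_N^7)$, and $\|X_k\|>1$ only finitely often. This proves (5). ∎

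**Theorem 2.** The martingale differences $H\delta M_k\mathbf 1_{\|X_k\|\le1}$ coincide with $H\delta M_k$ for large $k$. They satisfy the conditional Lindeberg condition, by Hypothesis 3. Their conditional covariances converge almost surely to $H\Sigma H'$, by Hypothesis 4 and Lemma 4. Under these two conditions, the rescaled partial sums converge in $\mathbb D([0,T])$ to a Wiener process with covariance $H\Sigma H'$ [6, Theorem VIII.3.33]. The result follows from (5). ∎

## 4 Proofs of Theorems 3 and 4

### 4.1 Proof of Theorem 3

The operator $\mathcal A=\partial f+g+N_{\mathcal C}$ is maximal monotone, since it is a sum of three such operators, two of which are defined everywhere. Its inverse $\mathcal S$ is then maximal monotone too. Mignot's theorem states that a maximal monotone operator on $\mathbb R^d$ is differentiable, in the sense of Section 2.2.2, at almost every point of its domain; see [11] and [17, Chapter 12]. This proves the first assertion.

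Fix a point of differentiability. After translations, we may assume $y=0$ and $\theta^\star=0$. Choose $s(v)\in\mathcal S(v)$ for small $v$. We check Hypotheses 1–4 for $\tilde U$, whose mean is
$$\tilde u(\theta)=u(\pi\theta)+\mu(\theta)\,\mathbf n(\theta),\qquad\text{with }\ \mu(\theta)\ge1+\|u(\pi\theta)\|.$$

**Hypothesis 1.** Since $s(v)\in\mathcal C$, we have $(\pi\theta-s(v)|\mathbf n(\theta))\ge0$. Hence, for $\|v\|\le1$,
$$(\theta-s(v)|\tilde u(\theta)-v)\ge(\pi\theta-s(v)|u(\pi\theta)-v)+(1-\|v\|)\,\|\theta-\pi\theta\|. \tag{22}$$
The right side is nonnegative, because $u(\pi\theta)\in\mathcal A(\pi\theta)$ and $v\in\mathcal A(s(v))$.

**Hypothesis 2.** Define $\Phi(\theta)=f(\theta)-f(0)+(g(0)|\theta)$ on $\mathcal C$, and $\Phi=+\infty$ elsewhere. This convex function is nonnegative because $0\in\mathcal A(0)$. For $\theta\in\mathcal C$, we have $u(\theta)-g(\theta)+g(0)\in\partial\Phi(\theta)$. Since $g$ is monotone, it follows that $(\theta|u(\theta))\ge\Phi(\theta)$.

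For $v\in\ker H$ we have $s(v)=o(\|v\|)$. As $g$ is locally Lipschitz, the vector $v-g(s(v))+g(0)$ equals $v+o(\|v\|)$. It is a subgradient of $\Phi$ at $s(v)$, so
$$\Phi(\theta)\ge(v|\theta)-o(\|v\|)\,(\|\theta\|+\|v\|).$$
Take $v=\Lambda\Pi\theta$, with $\Lambda>0$ fixed. We get
$$(\theta|u(\theta))\ge\Lambda\|\Pi\theta\|^2-o(\|\theta\|^2)\qquad\text{on }\mathcal C.$$
As $\Lambda$ is arbitrary, (4) holds on $\mathcal C$. It extends to all $\theta$ by (22) with $v=0$, because
$$\|\Pi\theta\|^2\le2\|\Pi\pi\theta\|^2+2\|\theta-\pi\theta\|^2\qquad\text{and}\qquad\|\pi\theta\|\le\|\theta\|.$$

**Hypothesis 3.** Let $\theta\in[-\rho,\rho]^d$. Let $c$ be a vertex of $[-2\rho,2\rho]^d$ whose coordinates have the signs of those of $U(\theta,z)$. By monotonicity,
$$\rho\|U(\theta,z)\|\le(U(\theta,z)|c-\theta)\le(U(c,z)|c-\theta)\le3\rho\sqrt d\,\|U(c,z)\|.$$
Taking the maximum over the vertices shows that $U$ has a square integrable envelope on each compact set. The same is then true of $\tilde U$.

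**Hypothesis 4.** If $w\in\mathcal A(0)$, monotonicity gives $(s(v)|w-v)\le0$. Hence $H'w=0$, and $\mathcal A(0)\subset\ker H$ by Lemma 1.

The set $\mathcal A(0)$ contains $u(0)$ and every cluster point of $u(\theta)$ as $\theta\to0$. Because it contains $0$, it also contains $N_{\mathcal C}(0)$, and thus every cluster point of $\mathbf n(\theta)$. Therefore
$$Hu(0)=0,\qquad(I-\Pi)u(\theta)\to0,\qquad H\mathbf n(\theta)\to0.$$

Let $e$ be a unit vector orthogonal to $\ker H$, and let $\Gamma\in\mathbb L^2$ be an envelope of $U(\cdot,Z)$ on the unit ball. For $0<t\le1$, set $J_t=(e|U(te,Z)-U(-te,Z))$. Then $0\le J_t\le2\Gamma$ and $\mathbb EJ_t\to0$ as $t\to0$. So $J_t\to0$ in $\mathbb L^2$.

Applying monotonicity between $\theta$ and $\pm te$, and between $0$ and $\pm te$, gives
$$|(e|U(\theta,Z)-U(0,Z))|\le J_t+2\Gamma\|\theta\|/t\qquad\text{for }\|\theta\|\le1.$$
Let $\theta\to0$ and then $t\to0$. The left side tends to $0$ in $\mathbb L^2$. In view of (6),
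$$H\tilde U(\theta,Z)\longrightarrow HU(0,Z)\quad\text{in }\mathbb L^2\text{ as }\theta\to0. \tag{23}$$
This implies Hypothesis 4.

Theorems 1 and 2 therefore apply. By (23), the martingale differences $H\delta M_k-HU(0,Z_k)$ have conditional variances tending to $0$ almost surely. Their sum up to $n$ is thus $o_{\mathbb P}(\sqrt n)$, and (7) follows from (5). ∎

### 4.2 Proof of Theorem 4

Subtract from the $k$-th observation the value of $u$ at the evaluated point, and call the result $\xi_k$. Under $\mathbb P_v$, the variables $\xi_k=Z_k-v$ are independent with law $\mathcal N(-v,\Sigma)$. The output of any algorithm is a function of these variables and of an independent random seed, and this function does not depend on $v$. We are therefore in a Gaussian location model. In particular, the laws of the first $n$ observations under $\mathbb P_0$ and $\mathbb P_{v_n}$ are contiguous when $v_n=O(n^{-1/2})$.

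By assumption, the statistic
$$\sqrt n\,\Big(\hat\theta_n-s(0)+\frac1n\sum_{k\le n}H\xi_k\Big)$$
tends to $0$ under $\mathbb P_0$. By contiguity, it does so under $\mathbb P_{v_n}$. Hence (8) holds if and only if
$$\sqrt n\,\big(s(v_n)-s(0)-Hv_n\big)\to0.$$
This holds for every sequence $v_n=O(n^{-1/2})$ exactly when $s(v)=s(0)+Hv+o(\|v\|)$.

For a differentiable functional $s$ in this model, the stated lower bound is the local asymptotic minimax theorem [18, Theorem 8.11]. Finally, (8) shows that $\sqrt n(\hat\theta_n-s(v_n))$ converges in law to $\mathcal N(0,H\Sigma H')$ along every such sequence. This gives equality for $\hat\theta_n$. ∎

## 5 Conclusion

For convex problems with square integrable subgradients, one recursive algorithm reaches the covariance $H\Sigma H'$ whenever the derivative $H$ exists. The result is asymptotic. We give no rate for the remainder in (5), and the lengths of the probes were chosen to simplify the proofs, with no attempt at practical tuning. We also do not know whether condition (4) can be dropped for general monotone fields that lack the decomposition in Hypothesis 5.

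## A Proof of Proposition 1

Let $\lambda_k=2^{-4^k}$ and
$$u(\theta)=\theta+\sum_{k\ge2}2^{-k}\lambda_k\sin(\theta/\lambda_k).$$
This function is $C^1$, with $1/2\le u'\le3/2$. Put $\theta^\star=u^{-1}(y)$, $x_i=\theta_i-\theta^\star$ and $\vartheta_k=\theta^\star/\lambda_k$.

For each $k_0$, the set of $\theta$ such that $|\sin(\theta/\lambda_k)|<1/2$ for all $k\ge k_0$ fills at most a third of any interval. By Lebesgue's density theorem, it is negligible. So, for almost every $y$, there are infinitely many $k$ with $|\sin\vartheta_k|\ge1/2$. Let $k\to\infty$ along these indices, and set $n=\lceil\lambda_k^{-2/\alpha}\rceil$. Then $\gamma_n$ is of order $\lambda_k^2$, and $n^{-1/2}=o(2^{-k}\lambda_k)$.

Expanding the terms of index less than $k$ around $\theta^\star$ gives
$$u(\theta^\star+x)-y=a_kx+2^{-k}\lambda_kh_k(x)+O\big(x^2/\lambda_{k-1}+\lambda_{k+1}\big), \tag{24}$$
where $a_k\in[1/2,3/2]$ and $h_k(x)=\sin(\vartheta_k+x/\lambda_k)-\sin\vartheta_k$.

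For large $i$ we have $\mathbb Ex_{i+1}^2\le(1-\gamma_{i+1}/2)^2\,\mathbb Ex_i^2+\gamma_{i+1}^2$, so $\mathbb Ex_i^2\le C\gamma_i$. Summation by parts then shows that
$$\sum_{i<n}(u(\theta_i)-y)=\sum_{i<n}\frac{x_i-x_{i+1}}{\gamma_{i+1}}-\sum_{i<n}Z_{i+1}$$
is $O(\sqrt n)$ in $\mathbb L^1$. The mean over $i<n$ of the remainder in (24) is $O(\lambda_k^{7/4})$ in $\mathbb L^1$. Consequently,
$$\frac{a_k}n\sum_{i<n}x_i=-2^{-k}\lambda_k\Big(\frac1n\sum_{i<n}h_k(x_i)+o_{\mathbb P}(1)\Big). \tag{25}$$

Define $x^\circ_0=0$ and $x^\circ_{i+1}=(1-a_k\gamma_{i+1})x_i^\circ-\gamma_{i+1}Z_{i+1}$. By (24), beyond an index that does not depend on $k$, the numbers $d_i=\mathbb E|x_i-x_i^\circ|$ satisfy
$$d_{i+1}\le(1-\gamma_{i+1}/2)\,d_i+C\gamma_{i+1}\big(2^{-k}\lambda_k+\gamma_i/\lambda_{k-1}\big).$$
Hence $d_i\le C(2^{-k}\lambda_k+\gamma_i/\lambda_{k-1})$, and the mean of the $d_i$ over $i<n$ is $o(\lambda_k)$. Since $h_k$ is Lipschitz with constant $1/\lambda_k$, we may replace $h_k(x_i)$ by $h_k(x_i^\circ)$ in (25).

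The mean of the $h_k(x_i^\circ)$ equals $-B_1\sin\vartheta_k+B_2\cos\vartheta_k$, where
$$B_1=\frac1n\sum_{i<n}\big(1-\cos(x_i^\circ/\lambda_k)\big),\qquad B_2=\frac1n\sum_{i<n}\sin(x_i^\circ/\lambda_k).$$
For $n/2\le i<n$, the variable $x_i^\circ$ is centred Gaussian with variance at least $c\lambda_k^2$. So $\mathbb EB_1$ is bounded away from $0$. As $0\le B_1\le2$, there is $c'>0$ such that $\mathbb P(B_1\ge c')\ge c'$.

By symmetry, $(B_1,B_2)$ and $(B_1,-B_2)$ have the same law. The mean of the $h_k(x_i^\circ)$ is therefore at least $c'/2$ in absolute value with probability at least $c'/2$. Since $\sqrt n\,2^{-k}\lambda_k\to\infty$, (25) shows that $n^{-1/2}\sum_{i<n}x_i$ is not tight. ∎
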